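# Excess-Mass Contrastive Divergence: Optimal Outlier Weights for Unbiased Minibatch Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-spherical contrastive divergence (PS-CD) trains energy-based models with a strictly proper objective that discounts high-energy outliers. However, its gradient estimator is biased, and its sample complexity bound is exponential in a bound $K$ on the energy. We construct a family of strictly proper objectives that removes both problems, given exact model samples and energy gradients of norm at most $L$. Two data points and three model samples give an unbiased gradient of norm at most $16L$, for every $K$ and every dimension. They reduce the weight of an $\epsilon$ fraction of far outliers from $\epsilon$ to $\epsilon^2$.

We then prove a matching lower bound. Consider all proper objectives that reward sharpness at least as much as likelihood does, and whose gradients have unbiased $N$-point estimators with first moment bounded uniformly in $K$. The least possible weight on far outliers is exactly the minimum of $\psi(\epsilon)$ over polynomials of degree at most $N$ that increase from 0 to 1 on $[0,1]$. Our family attains this value for every $N$ and $\epsilon$. The value is always positive, yet a random batch with five data points on average achieves weight zero up to any preset contamination ratio below one.

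## 1 Introduction

An energy-based model (EBM) specifies a density up to an unknown constant. Contrastive divergence (CD) [1] fits it by comparing energy gradients at data points and at model samples. With an exact sampler, one point of each kind gives an unbiased likelihood gradient, whose variance does not depend on the range of the energy. But every data point gets the same weight, however implausible it is, so CD is sensitive to outliers.

Yu, Song, Song and Ermon [2] addressed this with PS-CD, which replaces likelihood by the $\gamma$-score [3]. Each point is weighted in proportion to $e^{-\gamma E}$, and no auxiliary model or minimax problem is needed. Normalizing these weights within a batch introduces bias. For energies bounded by $K$, the sample complexity bound of [2] contains the factor $e^{8\gamma K}$, and the convergence theorem needs batches that grow as the gradient shrinks. Since $K$ typically grows with the dimension, it is natural to ask how much of this cost robustness requires.

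In this paper, we answer that question for proper objectives with unbiased gradients. We score a model separately at every density level, apply an increasing function $\psi$ to each score, and integrate over the logarithm of the level. The partition function only translates the levels, and the gradient needs only bounded functions of energy differences. We call the resulting algorithm excess-mass contrastive divergence (EM-CD). Like the analysis in [2], ours assumes exact model samples and bounded energy gradients, but it needs no common bound on the energies.

EM-CD gives far outliers of mass $\epsilon$ a total weight $\psi(\epsilon)$, and a polynomial $\psi$ of degree $N$ needs $N$ data points. Our main result, Theorem 6, shows that no proper objective does better, under the normalization and moment condition of Section 4.3. With one data point, likelihood cannot be improved. With two, the optimum is $\epsilon^2$. With $N$, it is
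$$\left(\frac{1-\sqrt{1-\epsilon}}{1+\sqrt{1-\epsilon}}\right)^{N+o(N)}.$$
Random batch sizes escape this bound. They recover the exponential discounting of the $\gamma$-score at constant expected cost, for contamination below any preset ratio $\epsilon_0<1$.

## 2 Preliminaries

### 2.1 Energy-Based Models

The sample space is $\mathcal X=[0,1]^d$. We write $|A|$ for volume and $U_A$ for the uniform density on $A$. All densities are bounded. An EBM is a density $q_E=e^{-E}/Z$ with $E$ bounded and measurable. No common bound on the energies is imposed.

A parametric energy $E_\theta$ is continuously differentiable in a Euclidean parameter $\theta$, with $\|\nabla E_\theta(x)\|\le L$. Gradients are always taken in the parameters. We can draw independent samples from the data density $p$ and from $q_\theta$.

An objective $\mathcal L(p,q)$, to be minimized, is *proper* if $\mathcal L(q,q)\le\mathcal L(q,q')$ for all EBMs $q,q'$. It is *strictly proper* if equality forces $q=q'$ almost everywhere.

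### 2.2 The $\gamma$-Score and Its Cost

For $\gamma>0$, PS-CD maximizes
$$S_\gamma(p,q)=\frac1\gamma\log\int pq^\gamma-\frac1{1+\gamma}\log\int q^{1+\gamma}.$$
When $|E_\theta|\le K$, Theorem 4 of [2] guarantees gradient error at most $\eta$, with probability $1-\delta$, from $32L^2e^{8\gamma K}(1+4\log(2/\delta))/\eta^2$ samples.

The exponential reflects degenerate importance weights. Already for a standard Gaussian in dimension $d$, the weights $e^{-\gamma E}$ have relative second moment $((1+\gamma)^2/(1+2\gamma))^{d/2}$.

## 3 Training EBMs by Integrating Excess Mass

This section introduces the objectives and their gradient estimators. Proofs are in Appendix A.

### 3.1 Excess-Mass Loss

Fix $\gamma>0$ and define
$$V(v)=(1+e^{\gamma v})^{-1/\gamma},\qquad \sigma=V^{1+\gamma},\qquad \beta=V-\sigma,\qquad k=-\sigma'.$$
The function $\sigma$ decreases smoothly from 1 to 0. Throughout, $\xi$ is a random variable with density $k$, so that $\sigma(\xi)$ is uniform on $(0,1)$.

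A *link* is a nondecreasing $C^1$ function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(1)=1$. Norms of its derivatives are suprema over $[0,2]$.

**Definition 1 (Excess-Mass Loss).** For a level $a\in\mathbb R$ and nonnegative functions $p,g$, let
$$m_a(p,g)=\int_{\mathcal X}\big[p\,\sigma(\log g-a)+g\,\beta(\log g-a)\big]\,dx .$$
The excess-mass loss with link $\psi$ is
$$\mathcal L_\psi(p,g)=\int_{\mathbb R}\big[\psi(m_a(p,g))-\mathbf 1\{a>0\}\big]\,da .$$

The quantity $1-m_a$ is a smoothed form of $p(S)-e^a|S|$, the excess mass [4] of the level set $S=\{g>e^a\}$. We take $g=cq$, where $q$ is an EBM and $0<c\le1$, so $m_a\in[0,2]$. By default $c=1$. As in [5], $c$ may instead be fitted as the fraction of clean data.

**Example 1.** The *power link* is $\psi(m)=m^N$. For $0<\epsilon_0<1$, the *flat link* is $\psi(m)=(m-\epsilon_0)_+^3/(1-\epsilon_0)^3$.

**Theorem 1.** For a density $p$ and an EBM $q$, let $D_\psi(p,q)=\mathcal L_\psi(p,q)-\mathcal L_\psi(p,p)$. For every link,
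$$0\le D_\psi(p,q)\le\|\psi'\|\,D_{\rm KL}(p\|q),$$
and $D_\psi(p,q)=0$ only if $p=q$. If $\psi$ is convex and $\tau=\frac12\int|p-q|$, then
$$D_\psi(p,q)\ge\frac\tau8\,\psi\Big(\frac\tau4\Big).$$

For $\psi(m)=m^2$ this gives $D_\psi\ge\tau^3/128$, uniformly in $K$, $d$ and $\gamma$. So the variance bounds below do not come from flattening the objective.

The $\gamma$-score has no such inequality. For $p=\frac12U_A+\frac12U_{A^c}$, the gap $S_\gamma(p,p)-S_\gamma(p,U_A)$ tends to zero with $|A|$, although $\tau=1/2$.

### 3.2 Excess-Mass Contrastive Divergence

The gradient is a reweighted CD gradient.

**Theorem 2.** Let $g=cq_\theta$ and $u=\log g$. The gradient in $(\theta,\log c)$ is
$$\nabla\mathcal L_\psi(p,g)=\int W\,(g-p)\,\nabla u\,dx,\qquad W(z)=\mathbb E_\xi\,\psi'\big(m_{u(z)-\xi}(p,g)\big)\ge0. \tag{1}$$

To estimate it, draw $x_0,x_1,\ldots\sim p$, then $y',y_0,y_1,\ldots\sim q_\theta$, and $\xi$, all independently. For $i\ge1$ and $z\in\{x_0,y_0\}$, put
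$$Y_i(z)=\sigma\big(\xi+E_\theta(z)-E_\theta(x_i)\big)+c\,\beta\big(\xi+E_\theta(z)-E_\theta(y_i)\big).$$
We combine these variables in one of two ways.

**Fixed batch.** If $\psi'(m)=\sum_{j<N}b_jm^j$, set
$$\widehat W=\sum_{j<N}b_j\,Y_1\cdots Y_j,\qquad b=\sum_{j<N}2^j|b_j|. \tag{2}$$

**Random batch.** If $\psi''$ is $H$-Lipschitz on $[0,2]$, we use the debiasing method of Blanchet and Glynn [6]. Draw $I$ with $\mathbb P(I=i)=2\cdot3^{-i}$ for $i\ge1$. Let $\bar Y'$ and $\bar Y''$ be the averages of the two halves of $Y_1,\ldots,Y_{2^I}$. Set
$$\widehat W=\psi'(Y_1)+\frac{3^I}2\left[\psi'\Big(\frac{\bar Y'+\bar Y''}2\Big)-\frac{\psi'(\bar Y')+\psi'(\bar Y'')}2\right],\qquad b=\|\psi'\|+3H. \tag{3}$$

In both cases, the gradient estimator is
$$\hat v=\widehat W(x_0)\big[\nabla E_\theta(x_0)-\nabla E_\theta(y')\big]-c\,\widehat W(y_0)\big[\nabla E_\theta(y_0)-\nabla E_\theta(y')\big]. \tag{4}$$

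**Theorem 3.** In both cases, $\mathbb E\hat v=\nabla_\theta\mathcal L_\psi(p,cq_\theta)$ and $\mathbb E\|\hat v\|^2\le G^2$, where $G=4bL$. Also, $c\widehat W(y_0)-\widehat W(x_0)$ is unbiased for the derivative in $\log c$.

The fixed batch uses $N$ data points and $N+1$ model samples, and always satisfies $\|\hat v\|\le G$. The random batch uses five data points and six model samples on average.

For $\psi(m)=m^2$ with a fixed batch, $G=16L$. For the flat link with a random batch, $G\le120L/(1-\epsilon_0)^3$.

> **Algorithm 1: Excess-Mass Contrastive Divergence.** Given $\gamma$, $\psi$ and $c$, repeat:
> 1. Draw $\xi$, the data points and the model samples.
> 2. Compute $\widehat W(x_0)$ and $\widehat W(y_0)$ by (2) or (3).
> 3. Move $\theta$ in the direction $-\hat v$ given by (4).

### 3.3 Connections to Maximum Likelihood and the $\gamma$-Score

The power links start at likelihood. For models not far above the data density, they end at the objective underlying PS-CD.

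**Lemma 1.** If $\psi(m)=m$, then $D_\psi=D_{\rm KL}$, and (2) and (4) with $c=1$ give the CD estimator. If $\psi_N(m)=m^N$ and $g=cq<(1+1/\gamma)p$, then
$$\lim_{N\to\infty}\Big[\mathcal L_{\psi_N}(p,g)+\frac{\log N}\gamma\Big]=-\frac1\gamma\log\Phi(g)+\text{const},$$
where $\Phi(g)=\int\big[(1+1/\gamma)p-g\big]g^\gamma$ and the constant depends only on $\gamma$. Moreover,
$$\max_{c>0}\Phi(cq)=\gamma^{-1}\exp\big(\gamma(1+\gamma)S_\gamma(p,q)\big).$$

Here $\Phi$ is the density power score [7], and the last identity is its known relation to the $\gamma$-score [5].

## 4 Theoretical Analysis

We first give guarantees for EM-CD and then prove that its outlier weights are optimal. Proofs are in Appendix B.

### 4.1 Sample Complexity and Convergence

**Theorem 4.** Use either estimator of Theorem 3.

(a) The average of $n$ independent copies of $\hat v$ has mean squared error at most $G^2/n$. For the fixed batch, its error is at most $G\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n$ with probability at least $1-\delta$.

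(b) Suppose also that $E_\theta$ is twice continuously differentiable, with $\|\nabla^2E_\theta\|\le L_2$. Run Algorithm 1 for $T$ steps with $c=1$ and step size $T^{-1/2}$. Then
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_\psi(p,q_{\theta_t})\|^2\le\frac{\|\psi'\|D_{\rm KL}(p\|q_{\theta_1})+MG^2/2}{\sqrt T},$$
where $M=16(1+\gamma)L^2\|\psi''\|+\big(14(1+\gamma)L^2+4L_2\big)\|\psi'\|$.

These are the counterparts, for our objective, of Theorems 4 and 5 in [2]. They contain no factor involving $K$, and the batch size does not grow during training.

### 4.2 Robustness to Data Contamination

Let $p=g_*+\epsilon\omega$, where $g_*=(1-\epsilon)q_{\theta_*}$, $0\le\epsilon<1$, and $\omega$ is a contamination density. Choose $0<\delta\le1/2$ and an energy $e_0$ with $q_{\theta_*}(E_{\theta_*}>e_0)\le\delta$. Define
$$t_0=\delta(1-\epsilon)e^{-e_0}/Z_{\theta_*},\qquad\nu(g)=\mathbb E_\omega(g/t_0)^\gamma .$$
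In particular, $\nu(g_*)=\delta^{-\gamma}\,\mathbb E_\omega e^{-\gamma(E_{\theta_*}-e_0)}$, which is exponentially small in the excess energy of the outliers.

**Theorem 5.** (a) For every link, the gradient of $\mathcal L_\psi(p,\cdot)$ at $g_*$ is $-\epsilon\,\mathbb E_\omega[W\nabla u]$. Its total weight satisfies
$$\epsilon\,\mathbb E_\omega W\le\psi(\epsilon+2\delta)+\frac{1+\gamma}{\gamma}\|\psi'\|\,\epsilon\,\nu(g_*).$$

(b) If $\psi(\epsilon+2\delta)=0$, then every $g=cq$ satisfies
$$\mathcal L_\psi(p,g_*)\le\mathcal L_\psi(p,g)+\frac{1+\gamma}{\gamma^2}\|\psi'\|\,\epsilon\,\nu(g).$$

For the flat link with $\epsilon+2\delta\le\epsilon_0$, only the exponential term remains in (a). Outliers are then discounted at the same exponential rate as under the $\gamma$-score. By (b), the clean model is also nearly optimal among all candidates that put little density on the contamination. The same kind of restriction on candidates appears in [3].

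### 4.3 The Optimal Outlier Weight at Each Batch Size

For a polynomial link, the term $\psi(\epsilon+2\delta)$ does not vanish. We now show that this limitation is shared by every objective with comparable gradients.

**Definition 2 ($N$-Trainable Objective).** A real-valued objective $\mathcal L$ is *$N$-trainable* if there is a constant $B<\infty$ with the following property. For all bounded $E$ and $h$, there is a jointly measurable, possibly randomized estimator $\hat v(t;x_1,\ldots,x_N)$ such that
$$\mathbb E\,\hat v=\frac{d}{dt}\mathcal L(p,q_{E+th}),\qquad\mathbb E|\hat v|\le B\|h\|_\infty$$
for every $t$ and every density $p$, when the $x_i$ are independent samples from $p$.

The point is that $B$ does not depend on the energy range. The estimator may inspect the whole energy function, know its partition function, and draw any number of model samples. No symmetry or locality is assumed.

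To compare objectives we must also fix their scale, since the zero objective ignores all outliers. We use the following test problems. Take disjoint sets $A,C$ of equal positive volume, and $0\le r\le R$. Let $q_r$ have energy $0$ on $A$, energy $r$ on $C$, and energy $R$ elsewhere. Let $p_\epsilon=(1-\epsilon)U_A+\epsilon U_C$.

**Definition 3 (Signal and Outlier Weight).** With limits taken over all test problems, define
$$\kappa=\frac1{\log2}\liminf_{q_R(A)\to1}\big[\mathcal L(U_A,q_0)-\mathcal L(U_A,q_R)\big],\qquad w(\epsilon)=\limsup_{q_r(A)\to1}\frac{\partial}{\partial r}\mathcal L(p_\epsilon,q_r).$$

The signal $\kappa$ is the penalty for spreading a model over twice the correct volume, relative to the penalty under likelihood. The outlier weight $w(\epsilon)$ is the force with which training lowers the energy of arbitrarily implausible data.

Negative log-likelihood has $\kappa=1$ and $w(\epsilon)=\epsilon$. The objective $-(1+\gamma)S_\gamma$ has $\kappa=1$ and $w(\epsilon)=0$ for $\epsilon<1$.

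Finally, let
$$\lambda_N(\epsilon)=\min\{\psi(\epsilon):\ \psi\text{ a polynomial of degree}\le N,\ \psi'\ge0\text{ on }[0,1],\ \psi(0)=0,\ \psi(1)=1\}.$$

**Theorem 6.** Let $N\ge1$ and $0<\epsilon<1$.

(a) Every proper $N$-trainable objective with $\kappa\ge1$ has $w(\epsilon)\ge\lambda_N(\epsilon)$.

(b) For every link and every $\gamma>0$, the loss $\mathcal L_\psi$ with $c=1$ has $\kappa=1$ and $w(\epsilon)=\psi(\epsilon)$. Some polynomial link of degree at most $N$ has $\psi(\epsilon)=\lambda_N(\epsilon)$. Its loss is strictly proper, is $N$-trainable, and attains the bound in (a).

(c) We have $\lambda_1(\epsilon)=\epsilon$ and $\lambda_2(\epsilon)=\epsilon^2$. In general,
$$\rho^N\le\lambda_N(\epsilon)\le(N+1)^2\rho^{N-2},\qquad\rho=\frac{1-\sqrt{1-\epsilon}}{1+\sqrt{1-\epsilon}}.$$

The optimal link and its constant $B$ may depend on $N$ and $\epsilon$. We do not optimize that constant. The next corollary follows by combining Theorems 1, 3 and 6.

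**Corollary 1.** No proper objective with positive signal and $w(\epsilon)=0$ for some $\epsilon\in(0,1)$ is $N$-trainable, for any $N$. In contrast, the flat link gives a strictly proper objective with $\kappa=1$ and $w=0$ on $(0,\epsilon_0]$. Its gradient has an unbiased estimator that uses five data points on average and has second moment bounded independently of $K$ and $d$.

For comparison, consider the biased PS-CD update with batch size $N$ on the test problems. In the limit it puts weight on $C$ only when all $N$ data points fall there, so its expected outlier weight is $\epsilon^N$. The power link achieves the same weight with an exact stochastic gradient of a strictly proper loss. The optimal link improves the base from $\epsilon$ to $\rho$, which is about $\epsilon/4$ for small $\epsilon$.

## 5 Related Work

**Robust Scoring Rules.** The closest work is PS-CD [2], which builds on the $\gamma$-score [3]. Kanamori and Fujisawa [8] study objectives obtained by transforming an expected score, and characterize the affine invariant ones within a class built from two integrals. We also transform expected scores, but we do so at every level before integrating. Purkayastha and Basu [9] obtain bounded weights by saturating at a fixed density level. For an EBM, locating such a level requires the partition function.

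**Excess Mass and Trimming.** Excess mass is a classical tool for studying modes and level sets [4], and writing a proper score as a mixture over thresholds goes back to Schervish [10]. Discounting the least plausible observations is the idea behind trimmed likelihood [11]. Minibatch versions select samples by the rank of their loss [12, 13]. Our weights play a similar role, and the excess-mass construction makes the update the gradient of a strictly proper objective.

**Losses with Several Observations.** Casalaina-Martin et al. [14] introduced multi-observation elicitation. Frongillo, Kimpara and Waggoner [15] show that losses estimable from fixed samples on discrete spaces are polynomials, and that random sample sizes allow more. This connection is one ingredient of Theorem 6. The additional step is to show that propriety and positive signal force the outlier weight to dominate a *monotone* polynomial of total increase at least one, and that the extremal polynomial can be realized.

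## 6 Conclusion

The exponential factor in the guarantees for PS-CD can be removed by changing the objective, while keeping strict propriety and resistance to high-energy outliers. For proper $N$-trainable objectives with unit signal, the best outlier weight is exactly $\lambda_N(\epsilon)$. Random batches reduce it to zero.

Our results are theoretical. The guarantees assume exact model samples, and the robustness statements concern high-energy contamination at the population level. The lower bound does not cover biased updates. The effect of short-run MCMC and the empirical performance of EM-CD remain to be studied.

## A Proofs for Section 3

Differentiation and Bernoulli's inequality give
$$\beta=-V',\qquad\beta+\beta'=k,\qquad0<k\le1+\gamma,\qquad|k'|\le(1+\gamma)k,$$
$$V(v)\le\min(1,e^{-v}),\qquad(1+1/\gamma)\beta(v)\le1-\sigma(v)\le(1+1/\gamma)e^{\gamma v}. \tag{5}$$
In particular, $\beta$ and $k$ are probability densities. Both have exponential tails.

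For $g=cq$, and also for $g=p$, (5) gives $m_a=O(e^a)$ as $a\to-\infty$ and $m_a=1+O(e^{-\gamma a})$ as $a\to\infty$. Thus the losses are finite. Zeros of $p$ are handled by continuity.

### A.1 Proof for Theorem 1

The derivative in $v$ of $s\,\sigma(v-a)+e^v\beta(v-a)$ is $(e^v-s)k(v-a)$. Hence, for bounded nonnegative $f$ and $g$,
$$m_a(f,g)-m_a(f,f)=\int_{\mathcal X}\int_{\log f(x)}^{\log g(x)}(e^v-f(x))\,k(v-a)\,dv\,dx\ \ge0. \tag{6}$$
The inner integral is positive wherever $f(x)\ne g(x)$.

Write $d_a$ for (6) with $(f,g)=(p,q)$, and let $\mu(a)=m_a(p,p)=\int pV(\log p-a)$. Then
$$D_\psi=\int\big[\psi(\mu(a)+d_a)-\psi(\mu(a))\big]\,da,$$
and Tonelli's theorem gives
$$\int d_a\,da=\int\big[q-p+p\log(p/q)\big]=D_{\rm KL}(p\|q). \tag{7}$$
This proves the first two inequalities.

The continuous function $\mu$ increases from 0 to 1, and $\psi'>0$ on some subinterval of $(0,1)$. If $p\ne q$, every $d_a$ is positive, so $D_\psi>0$.

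Now let $\psi$ be convex and $\tau>0$. By convexity and (6),
$$D_\psi\ge\int_{\mathcal X}\int_{\log q(x)}^{\log p(x)}(p(x)-e^v)\,\mathbb E\psi'(\mu(v-\xi))\,dv\,dx, \tag{8}$$
and each inner integral is nonnegative. Let $\Pi(x)=\mathbb P_{X\sim p}(p(X)\le p(x))$ and $S=\{q<p,\ \Pi\ge\tau/2\}$. Since $p(\Pi<\tau/2)\le\tau/2$, we have $\int_S(p-q)\ge\tau/2$.

For $x\in S$ and $e^v\ge p(x)/2$,
$$\mu(v-\xi)\ge\Pi(x)V(\xi+\log2)\ge\frac\tau4V(\xi)\ge\frac\tau4\sigma(\xi).$$
Since $\sigma(\xi)$ is uniform, $\mathbb E\psi'(\mu(v-\xi))\ge(4/\tau)\psi(\tau/4)$. On $S$ we also have
$$\int_{\log((p+q)/2)}^{\log p}(p-e^v)\,dv\ge\frac{(p-q)^2}{8p}.$$
Cauchy–Schwarz gives $\int_S(p-q)^2/p\ge\tau^2/4$. Substituting these bounds into (8) yields $D_\psi\ge(\tau/8)\psi(\tau/4)$. ∎

### A.2 Proof for Theorem 2

The derivative used for (6) gives
$$\nabla m_a=\int k(u-a)(g-p)\nabla u\,dx. \tag{9}$$
Locally in the parameters, $u$ and $\nabla u$ are uniformly bounded. The exponential tails of $k$ therefore justify differentiating under the integral over $a$. Multiply (9) by $\psi'(m_a)$, integrate over $a$, and substitute $\xi=u(x)-a$. ∎

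### A.3 Proof for Theorem 3

Condition on $z$ and $\xi$. Since $u(x)-u(z)=E_\theta(z)-E_\theta(x)$, the $Y_i(z)$ are i.i.d. in $[0,2]$ with mean $m=m_{u(z)-\xi}(p,g)$.

For the fixed batch, it follows that $\mathbb E\widehat W=\psi'(m)$ and $|\widehat W|\le b$.

For the random batch, let $\Delta_i$ be the bracket in (3) when $I=i$. Taylor's formula gives $|\Delta_i|\le H(\bar Y'-\bar Y'')^2/8$. The difference $\bar Y'-\bar Y''$ averages $n=2^{i-1}$ independent centered variables bounded by 2, so its fourth moment is at most $48/n^2$. Hence $\mathbb E\Delta_i^2\le3H^24^{-i}$, and
$$\mathbb E\Big(\frac{3^I}2\Delta_I\Big)^2\le\frac32H^2\sum_{i\ge1}(3/4)^i<9H^2.$$
Thus $\mathbb E\widehat W^2\le b^2$.

Let $\bar Y_n$ be the average of $Y_1,\ldots,Y_n$. Then $\mathbb E\Delta_i=\mathbb E\psi'(\bar Y_{2^i})-\mathbb E\psi'(\bar Y_{2^{i-1}})$. Since $\sum_i\mathbb E|\Delta_i|<\infty$, we may sum these identities to get
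$$\mathbb E\widehat W=\lim_{i\to\infty}\mathbb E\psi'(\bar Y_{2^i})=\psi'(m).$$
Also, $\mathbb E2^I=4$, which gives the sample counts.

In both cases, averaging over $\xi$ gives $\mathbb E[\widehat W(z)\mid z]=W(z)$. We have $\nabla_\theta u=-\nabla E_\theta+\mathbb E_{q_\theta}\nabla E_\theta$ and $\partial u/\partial\log c=1$. Unbiasedness now follows from (1) and the independence of $y'$. Each bracket in (4) has norm at most $2L$, which gives the bounds on $\hat v$. ∎

### A.4 Proof for Lemma 1

The first claim follows from (7) and $\widehat W=1$.

For the limit, (5) and $g<(1+1/\gamma)p$ give $m_a<1$ for every $a$. Moreover, $e^{\gamma a}(1-m_a)\to\Phi>0$ as $a\to\infty$. Choose $a_1$ so that this expression lies in $[\Phi/2,2\Phi]$ for $a\ge a_1$.

With $s=a-\gamma^{-1}\log N$,
$$\mathcal L_{\psi_N}+\gamma^{-1}\log N=\int\big[m_a^N-\mathbf 1\{s>0\}\big]\,ds.$$
The contribution of $a\le a_1$ tends to zero by dominated convergence in $a$. On the rest, the integrand is bounded in absolute value by $\exp(-\Phi e^{-\gamma s}/2)$ for $s<0$, and by $2\Phi e^{-\gamma s}$ for $s>0$. The limit is therefore
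$$\int\big[\exp(-\Phi e^{-\gamma s})-\mathbf 1\{s>0\}\big]\,ds=-\gamma^{-1}\log\Phi+\text{const},$$
as is seen by translating $s$.

Finally, $\Phi(cq)$ is maximized at $c=\int pq^\gamma/\int q^{1+\gamma}$, where it takes the stated value. ∎

## B Proofs for Section 4

### B.1 Proof for Theorem 4

(a) The mean squared error bound follows from Theorem 3, and it bounds the expected error by $G/\sqrt n$. For the fixed batch, changing one copy changes the error by at most $2G/n$. McDiarmid's inequality gives the tail bound.

(b) We have $\|\nabla u\|\le2L$. Also,
$$\nabla^2u=-\nabla^2E_\theta+\mathbb E_q\nabla^2E_\theta-\mathrm{Cov}_q(\nabla E_\theta),$$
so $\|\nabla^2u\|\le2L_2+L^2$. By (9), $\|\nabla m_a\|\le4(1+\gamma)L$ and $\int\|\nabla m_a\|\,da\le4L$.

With $k$ and $k'$ evaluated at $u-a$,
$$\nabla^2m_a=\int\Big\{\big[k'(q-p)+kq\big]\nabla u\nabla u^\top+k(q-p)\nabla^2u\Big\}\,dx.$$
Therefore $\int\|\nabla^2m_a\|\,da\le14(1+\gamma)L^2+4L_2$. Since
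$$\nabla^2\mathcal L_\psi=\int\big[\psi''(m_a)\nabla m_a\nabla m_a^\top+\psi'(m_a)\nabla^2m_a\big]\,da,$$
the loss is $M$-smooth.

We finish with the standard argument of [16]. Write $\mathcal L_t=\mathcal L_\psi(p,q_{\theta_t})$ and $\eta=T^{-1/2}$. Smoothness and unbiasedness give
$$\mathbb E\mathcal L_{t+1}\le\mathbb E\mathcal L_t-\eta\,\mathbb E\|\nabla\mathcal L_t\|^2+M\eta^2G^2/2.$$
Sum over $t$. By Theorem 1, the total decrease is at most $\|\psi'\|D_{\rm KL}(p\|q_{\theta_1})$. ∎

### B.2 Proof for Theorem 5

Let $u=\log g_*$ and $a_0=\log t_0$. Write $m_a=m_a(p,g_*)=\mu(a)+\chi(a)$, where
$$\mu(a)=\int g_*V(u-a),\qquad\chi(a)=\epsilon\,\mathbb E_\omega\sigma(u-a).$$
Both functions are nondecreasing and vanish at $-\infty$. On $\{E_{\theta_*}\le e_0\}$ we have $t_0/g_*\le\delta$, and the complement has $g_*$-mass at most $\delta$. By (5), $\mu(a_0)\le2\delta$, so $m_{a_0}\le\epsilon+2\delta$.

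(a) The gradient formula is (1) with $g_*-p=-\epsilon\omega$. Since $0\le\chi'(a)\le\partial_am_a$,
$$\epsilon\,\mathbb E_\omega W=\int\psi'(m_a)\chi'(a)\,da\le\psi(m_{a_0})+\|\psi'\|\,(\epsilon-\chi(a_0)).$$
By (5), $\epsilon-\chi(a_0)\le(1+1/\gamma)\epsilon\,\nu(g_*)$.

(b) For $a\le a_0$, we have $\psi(m_a(p,g_*))=0\le\psi(m_a(p,g))$. For $a>a_0$, (5) and (6) give
$$\begin{aligned}m_a(p,g)&=m_a(g_*,g)+\epsilon\,\mathbb E_\omega\sigma(\log g-a)\\&\ge\mu(a)+\epsilon-(1+1/\gamma)\epsilon\,\nu(g)e^{-\gamma(a-a_0)}.\end{aligned}$$
Here $\mu(a)+\epsilon\ge m_a(p,g_*)$. Apply the monotone Lipschitz function $\psi$ and integrate over $a>a_0$. ∎

### B.3 Proof for Theorem 6(a)

The idea is to move the outliers between two positions where the model does not distinguish them from their surroundings. At $r=0$ they are part of the mode, and at $r=R$ they are part of the background. Propriety forces a large change in loss between these endpoints, and the outlier weight must account for almost all of it.

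**Step 1: a bounded kernel.** Subtract $\mathcal L(p,U_{\mathcal X})$ from $\mathcal L(p,q)$. This changes neither the hypotheses nor $w$. Integrating the derivative in Definition 2 gives
$$|\mathcal L(p,q_E)-\mathcal L(p,q_{E'})|\le B\|E-E'\|_\infty. \tag{10}$$
Now integrate the estimator along the energies $tE$ for $0\le t\le1$, and average over its internal randomness. This gives a function $\phi_E$ such that, for all $p$,
$$\mathcal L(p,q_E)=\mathbb E_{p^{\otimes N}}\phi_E,\qquad\mathbb E_{p^{\otimes N}}|\phi_E|\le B\|E\|_\infty.$$
Take $p$ to be the equal mixture of the uniform densities on $N$ boxes. It follows that the average of $|\phi_E|$ over the product of these boxes is at most $N^NB\|E\|_\infty$. By Lebesgue differentiation, the same bound holds almost everywhere. After enlarging $B$, we may assume $|\phi_E|\le B\|E\|_\infty$.

**Step 2: symmetrization.** For $n$ a power of two, cut $\mathcal X$ into $n$ equal slabs along the first coordinate. Call a set or function *dyadic* if it is determined by the slab index for some such $n$.

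Let $\pi$ be a uniformly random permutation of the $n$ slabs, acting by translations. For dyadic $p$ and $q$, put
$$\bar{\mathcal L}(p,q)=\lim_n\mathbb E_\pi\mathcal L(\pi p,\pi q),$$
where all limits in $n$ are along one fixed free ultrafilter. The sequences are bounded by (10). The functional $\bar{\mathcal L}$ inherits (10) and propriety.

Let $q_{A,R}$ have energy $R\mathbf 1_{A^c}$. We claim that, for dyadic $p$ and dyadic $A$ with $|A|=\alpha\in(0,1)$,
$$\bar{\mathcal L}(p,q_{A,R})=F\big(p(A^c);\alpha,R\big). \tag{11}$$
Here $F(\cdot\,;\alpha,R)$ is a polynomial of degree at most $N$, bounded by $BR$ on $[0,1]$, that depends only on $\alpha$ and $R$.

To prove this, take $n$ large and draw $x_1,\ldots,x_N\sim p$. They lie in distinct slabs except with probability at most $N^2\|p\|_\infty/n$. Condition on distinctness and on the set $S=\{i:x_i\notin A\}$.

Then $\pi A$ is a uniformly random union of $\alpha n$ slabs. The points $\pi x_i$ are uniform within uniformly chosen distinct slabs, which lie outside $\pi A$ exactly when $i\in S$. This law depends only on $(n,\alpha,S)$. Let $c_S$ be the limit of the mean of $\phi_{R\mathbf 1_{(\pi A)^c}}(\pi x_1,\ldots,\pi x_N)$ under it. Then $|c_S|\le BR$, and (11) holds with
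$$F(s;\alpha,R)=\sum_{S\subseteq\{1,\ldots,N\}}c_S\,s^{|S|}(1-s)^{N-|S|}.$$

**Step 3: choosing a scale.** Let $l\to\infty$ through the integers. Set $R=l^2$ and $J=\lfloor(R-l)/\log2\rfloor$. Put $\Gamma_0=0$ and $\Gamma_i=F(0;2^{-i},R)$ for $i\ge1$.

Consider a dyadic test problem with $|A|=|C|=2^{-i}$, where $1\le i\le J$. It and all its permuted copies have $q_R(A)\ge1/(1+e^{-l})$. By (11), $\bar{\mathcal L}(U_A,q_R)=\Gamma_i$ and $\bar{\mathcal L}(U_A,q_0)=\Gamma_{i-1}$. For $i=1$, the second identity holds because $q_0$ is uniform. Since $\kappa\ge1$,
$$\Gamma_{i-1}-\Gamma_i\ge\log2-o(1)\qquad\text{uniformly for }1\le i\le J.$$

The last $l$ of these differences sum to at most $2BR$. We can therefore choose $j\in(J-l,J]$ such that, with $\alpha=2^{-j}$,
$$\Gamma_{j-1}-\Gamma_j\le2Bl,\qquad\log(1/\alpha)=R-O(l),\qquad-\Gamma_j\ge(1-o(1))R. \tag{12}$$
Define
$$f_l(s)=\frac{F(s;\alpha,R)-\Gamma_j}{R}.$$
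These polynomials have degree at most $N$ and are bounded by $2B$ on $[0,1]$. Along a subsequence, they converge uniformly on $[0,1]$ to a polynomial $f$ of degree at most $N$, with $f(0)=0$.

**Step 4: $f(1)\ge1$.** Propriety at $p=U_{\mathcal X}$ gives $F(1-\alpha;\alpha,R)\ge0$. By (12), $f_l(1-\alpha)\ge1-o(1)$. Since $\alpha\to0$, we get $f(1)\ge1$.

**Step 5: $f$ is nondecreasing on $[0,1]$.** Fix $s\in(0,1)$ and a dyadic rational $\vartheta\in(0,1)$. Choose dyadic sets $A,A'$ of volume $\alpha$ with $|A\cap A'|=\vartheta\alpha$. The density $p=(1-s)U_A+sU_{A^c}$ is the EBM $q_{A,r}$ with
$$r=\log\frac{(1-s)(1-\alpha)}{s\alpha}=R-O(l).$$
By (10), propriety and (11),
$$F(s;\alpha,R)-O(l)\le\bar{\mathcal L}(p,p)\le\bar{\mathcal L}(p,q_{A',R})=F\big(1-p(A');\alpha,R\big).$$
Subtract $\Gamma_j$, divide by $R$, and use $p(A')\to(1-s)\vartheta$. This gives $f(s)\le f(1-(1-s)\vartheta)$. The points $1-(1-s)\vartheta$ are dense in $(s,1)$, so $f$ is nondecreasing.

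**Step 6: $w(\epsilon)\ge f(\epsilon)$.** Take a dyadic test problem with $|A|=|C|=\alpha$. For $l\le r\le R$, it and all its permuted copies satisfy $q_r(A)\ge1/(1+2e^{-l})$. On this range, $\partial_r\mathcal L(p_\epsilon,q_r)\le w(\epsilon)+o(1)$ uniformly. For $r<l$, the derivative is at most $B$. Integrating and averaging gives
$$\bar{\mathcal L}(p_\epsilon,q_R)-\bar{\mathcal L}(p_\epsilon,q_0)\le Bl+(R-l)\big(w(\epsilon)+o(1)\big).$$
The endpoints are $q_R=q_{A,R}$ and $q_0=q_{A\cup C,R}$. By (11) and (12), the left side equals
$$F(\epsilon;\alpha,R)-\Gamma_{j-1}\ge Rf_l(\epsilon)-2Bl.$$
Dividing by $R=l^2$ and passing to the limit proves $w(\epsilon)\ge f(\epsilon)$.

By Steps 3–5, $f/f(1)$ is admissible in the definition of $\lambda_N$. Hence
$$w(\epsilon)\ge f(\epsilon)\ge f(1)\lambda_N(\epsilon)\ge\lambda_N(\epsilon).\qquad∎$$

### B.4 Proof for Theorem 6(b)

**Signal.** Let $S$ be $A$ or $A\cup C$. Put $q=q_{S,R}$ and $\zeta=q(S^c)$, so that $\zeta\le1-q_R(A)\to0$. On $S$, the log-density is $u_S=\log((1-\zeta)/|S|)$, and
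$$m_a(U_A,q)=V(u_S-a)+\zeta\big[\beta(u_S-R-a)-\beta(u_S-a)\big].$$
Since $\int\beta=1$, the last term changes the loss by at most $2\zeta\|\psi'\|$. Translating $a$ in the remaining integral gives
$$\mathcal L_\psi(U_A,q)=\text{const}-u_S+O(\zeta),$$
where the constant depends only on $\psi$ and $\gamma$. The difference between the two choices of $S$ tends to $\log2$. Thus $\kappa=1$.

**Outlier weight.** For $q_r$, we have $\partial_ru=q_r(C)-\mathbf 1_C$. Let $u_C$ and $W_C$ be the values of $u$ and $W$ on $C$. Since $W$ is bounded by $\|\psi'\|$, (1) gives
$$\partial_r\mathcal L_\psi(p_\epsilon,q_r)=\epsilon W_C+O(q_r(C)).$$
Moreover,
$$0\le m_{u_C-\xi}(p_\epsilon,q_r)-\epsilon\sigma(\xi)\le V(r+\xi)+q_r(A^c).$$
Since $q_r(A)\le1/(1+e^{-r})$, the condition $q_r(A)\to1$ forces $r\to\infty$. By bounded convergence,
$$\epsilon W_C\to\epsilon\int_0^1\psi'(\epsilon t)\,dt=\psi(\epsilon).$$

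**An optimal link.** The number $\lambda_N(\epsilon)$ is the minimum of $\int_0^\epsilon h\big/\int_0^1h$ over nonzero polynomials $h$ of degree at most $N-1$ that are nonnegative on $[0,1]$. The minimum exists by compactness. We need a minimizer that is nonnegative on all of $[0,\infty)$.

The Markov–Lukács theorem [17, §1.21] states that every such $h$ can be written as
$$P^2+s(1-s)Q^2\qquad\text{or}\qquad sP^2+(1-s)Q^2,$$
with real polynomials $P,Q$ and each summand of degree at most $N-1$. The ratio for a sum is a weighted average of the ratios for its nonzero summands. Hence some summand of a minimizer is also a minimizer.

Deleting a factor $1-s$ cannot increase the ratio, because $1/(1-s)$ is increasing on $[0,1)$. So some minimizer has the form $P^2$ or $sP^2$. Its normalized antiderivative is a link. Theorem 1 gives strict propriety, and Theorem 3 gives $N$-trainability with $B=4b$. ∎

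### B.5 Proof for Theorem 6(c)

Up to scale, the candidates found in B.4 are $h=1$ for $N=1$, and $h\in\{1,s\}$ for $N=2$. Thus $\lambda_1(\epsilon)=\epsilon$ and $\lambda_2(\epsilon)=\epsilon^2$.

Let $T_j$ be the Chebyshev polynomial of degree $j$. It satisfies $T_j(2/\epsilon-1)=(\rho^j+\rho^{-j})/2$. By Chebyshev's extremal theorem, a polynomial of degree at most $N$ that is bounded by 1 on $[-1,1]$ is bounded by $T_N(x)$ at each $x>1$.

An admissible $\psi$ is bounded by $\psi(\epsilon)$ on $[0,\epsilon]$. Therefore
$$1=\psi(1)\le\psi(\epsilon)\,T_N(2/\epsilon-1)\le\psi(\epsilon)\rho^{-N},$$
which is the lower bound.

For the upper bound, take $j=\lfloor(N-1)/2\rfloor$ and $P(s)=T_j(2s/\epsilon-1)$. Then $\int_0^\epsilon P^2\le1$ and $P(1)\ge\rho^{-j}/2$. The orthonormal Legendre polynomial of degree $i$ on $[0,1]$ takes the value $\sqrt{2i+1}$ at 1. Expanding $P$ in this basis and applying Cauchy–Schwarz gives $P(1)^2\le(j+1)^2\int_0^1P^2$. Hence
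$$\lambda_N(\epsilon)\le\frac{\int_0^\epsilon P^2}{\int_0^1P^2}\le4(j+1)^2\rho^{2j}\le(N+1)^2\rho^{N-2}.\qquad∎$$
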